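# In-Place Wavelet Tree Construction in $O(n\log\sigma/\sqrt{\log n})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic sequential algorithm that overwrites a packed sequence of $n$ symbols from an alphabet of size $\sigma\le n$ with the bitmaps of its wavelet tree. It takes $O(n\log\sigma/\sqrt{\log n})$ time and uses $O(1)$ words of additional memory. It runs on the word RAM with multiplication and $\Theta(\log n)$-bit words, and needs no precomputed tables. This time bound was previously reached with working space proportional to the input, while the previous space-saving algorithms take $\Omega(n\log\sigma)$ time. We obtain the same bounds for recovering the sequence, for wavelet matrices, and for counting the inversions of a sequence that may be modified but must be restored.

## 1 Introduction

The *wavelet tree* of Grossi et al. [15] represents a sequence of $n$ symbols from an alphabet of size $\sigma$ by $\lceil\log\sigma\rceil$ bitmaps of $n$ bits each. It is a basic component of text indexes, compressors and range searching structures (see [19]). Although the tree is small, building it can take much more memory. Shun's levelWT and sortWT algorithms [20] use $O(n\log n)$ and $O(n\log n\log\sigma)$ bits, and he found that reducing the footprint of sortWT made it faster.

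Sequential construction has been improved in two separate directions. Tischler [22] and Claude et al. [8] reduce the working space, but take $\Omega(n\log\sigma)$ time. Babenko et al. [2] and Munro et al. [18] reduce the time to $O(n\log\sigma/\sqrt{\log n})$, but use lookup tables and buckets holding a copy of the input. The bitmaps occupy exactly as many bits as the packed input. It is therefore natural to ask whether the faster bound needs working space at all.

There is a reason to expect that it does. When $\sigma$ is a power of two, the map from sequences to bitmaps is a bijection on $\{0,1\}^{n\log\sigma}$, so different inputs must lead to different machine states at every step. With $O(1)$ additional words, the array therefore has at least $2^{n\log\sigma-O(\log n)}$ possible contents at every step. It can never be compressed, for all inputs, to make room for a table, for bucket counters, or even for a recursion stack.

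In this paper, we show that $O(1)$ additional words nevertheless suffice to construct the bitmaps in $O(n\log\sigma/\sqrt{\log n})$ time, for all $2\le\sigma\le n$. As far as we know, even $O(n\log\sigma)$ time was not previously known in this space. Our buffers, counters and tables are laid over other parts of the input, and work correctly whatever those parts contain. The main difficulty is that a buffer used in this way ends up with its original contents permuted, and there is no room to record the permutation. We undo it by replaying the computation on short *tags*, which are themselves taken from the input. We also show how to traverse a wavelet tree with two bits of stack per level. Finally, we extend the algorithm to decoding, wavelet matrices [7] and inversion counting.

The algorithms are sequential. They produce the bitmaps only, since rank/select directories occupy space of their own. The constants are large, and we make no claim of practicality.

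## 2 Preliminaries

We use the word RAM with word size $w=\Theta(\log n)$ and the usual arithmetic, shift and bitwise operations, including multiplication and division. Any $O(w)$ consecutive bits can be read or written in $O(1)$ time. Logarithms are base 2, and $[x]=\{0,\ldots,x-1\}$.

A procedure is *in place* if it uses $O(1)$ words in addition to the memory it operates on. It *borrows* a region of memory if it works for arbitrary initial contents of the region and restores them before it returns. All procedures in this paper are deterministic and in place.

The input $S$ consists of $n$ packed symbols of $L=\lceil\log\sigma\rceil$ bits, where $2\le\sigma\le n$. Let $S_l$ be $S$ stably sorted by the top $l$ bits. A *node* of level $l$ is a maximal interval of positions on which the symbols of $S_l$ have the same top $l$ bits, and these bits are its *label*. The bitmap $B_l$ lists the $(l+1)$'st highest bits of the symbols of $S_l$. If a node $[a,e)$ of level $l$ has $z$ zeros in $B_l$, its children are the non-empty intervals among $[a,a+z)$ and $[a+z,e)$. The output is the levelwise representation
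$$\mathrm{WT}(S)=B_0B_1\cdots B_{L-1}.$$
The *$l$-form* of $S$ is $B_0\cdots B_{l-1}$ followed by $n$ *records* holding the low $L-l$ bits of the symbols of $S_l$. Thus the $0$-form is $S$ and the $L$-form is $\mathrm{WT}(S)$.

We use three standard primitives.

A *rotation* turns adjacent bit strings $XY$ into $YX$ in $O(1+|XY|/w)$ time. While both strings have at least $w$ bits, we swap the shorter with the adjacent, equally long part of the longer, which puts that part in its final place. Once one string is shorter than a word, we hold it in a register and shift the other.

The *cycle leader* method (see [11]) applies a permutation $\rho$, or its inverse, to at most $h$ cells. For each position, it follows $\rho$ to test whether the position is the smallest on its cycle, and if so it shifts that cycle. If $\rho$ can be evaluated in $O(h)$ time, this takes $O(h^3)$ time plus at most $h$ swaps of cells.

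Finally, the 1's in a string $x$ of $k=O(\sqrt w)$ bits can be counted in $O(1)$ time, after $O(k)$ time to compute two constants. We multiply $x$ by $\sum_{i<k}2^{ik}$ and mask the result with $M=\sum_{i<k}2^{i(k+1)}$. This puts each bit of $x$ in its own field of $k+1$ bits, and a multiplication by $M$ then adds up the fields.

## 3 Related Work

Tischler [22] and Claude et al. [8] are the closest to our setting. They give constructions that overwrite the input and trade time against a small amount of additional memory. Fischer et al. [12] give fast practical algorithms that need little memory beyond separate input and output arrays. All of these take $\Omega(n\log\sigma)$ time.

Babenko et al. [2] and Munro et al. [18] divide the levels into bands of height about $\sqrt{\log n}$. Whole symbols are distributed into buckets once per band, and the levels within a band are computed from packed short symbols by table lookup. Chan and Pătraşcu [6] used a similar idea to count inversions, and Shun [21] gives parallel versions. We keep this division into bands. For $\log\sigma=o(\sqrt{\log n})$, Belazzougui and Puglisi [3] obtain the better time $O(n\log^2\sigma/\log n+\sigma)$ with $O(n\log\sigma)$ bits of working space. We do not match that bound.

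Stable partitioning [16] and radix sorting [13] can be done in place in linear time. In those problems the keys move with the records, so working memory can be encoded in the order of the records or gained by compressing a sorted part. Here the keys must stay in their original order, because that order is part of the output. Our use of one buffer per key, flushed in blocks, follows in-place samplesort [1], whose buffers are in free memory.

Borrowed memory is the *catalytic* memory of Buhrman et al. [4]. From them we take the idea of running a computation twice so that the unknown contents cancel. Counters that start at arbitrary values appear in the work of Cook and Pyne [10]. Morrison Orozco et al. [17] study catalytic algorithms that aim to preserve classical running times, and Cook et al. [9] study in-place computation as a complexity class. Recomputing stack entries by rescanning the data has been used for in-place mergesorts [14].

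## 4 In-Place Wavelet Tree Construction

The construction uses three tools, which we state here and establish in Sections 5–7.

**Reordering.** Let $Z'$ be a rearrangement of a key sequence $Z\in[D]^m$. To *reorder* an array of $m$ cells from $Z$ to $Z'$ means to move, for all $y$ and $i$, the contents at the position of the $i$'th $y$ in $Z$ to the position of the $i$'th $y$ in $Z'$. If $Z'$ is sorted, this is a stable sort. Exchanging $Z$ and $Z'$ gives the inverse.

The keys need not be stored. A *reader* for $Z$ is a coroutine with $O(1)$ words of state that performs *sweeps*. A sweep delivers all of $Z$, from left to right or from right to left as requested. It may modify memory, but must restore it by the end of the sweep.

Suppose that we have readers for $Z$ and $Z'$ that take time $T$ per sweep, that cells have $q=O(w)$ bits, and that $2\le D\le m^{1/12}$. Then reordering takes $O(T+m)$ time and borrows $O(m^{5/6}q)$ bits (Theorem 5.2). The cells, the borrowed bits and the memory accessed by the readers must be disjoint. The two readers may share memory, as their sweeps never overlap in time. We fix a constant $m_0\ge2^{48}$ such that at most $mq/2$ bits are borrowed when $m\ge m_0$.

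**Operations on records.** Consider $m$ packed records of $r=O(w)$ bits.

- *Unzip* splits every record at a given bit, producing the array of high parts followed by the array of low parts. Its inverse is *zip*.
- *Peel* is the special case in which the high part is one bit.
- *Partition* stably sorts the records by a bitmap that is stored elsewhere.

Unzip and zip take $O(m+1)$ time. For any $k\ge1$ with $k^2+kr=O(w)$, peel, partition and their inverses take $O(m/k+8^{kr})$ time (Lemma 6.3). None of them modifies memory outside the records.

**Traversal.** Given the first $l\le\log m$ bitmaps of a wavelet tree on $m$ symbols, we can list the nodes of level $l$ with their labels, in either direction, in time
$$O\Big(1+\sum_{d<l}\frac{m}{\log m-d+1}\Big)\tag{1}$$
(Lemma 7.2). These $l$ bitmaps are modified during the traversal and restored at its end.

Our first algorithm, *shortWT*, handles a sequence $K$ of $m\le n$ short symbols one level at a time. The symbols have $t$ bits, and we assume that
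$$1\le t\le k\quad\text{and}\quad 12k^2\le\log m.\tag{2}$$

```
procedure shortWT(K, m, t, k)
1   for l = 0 to t-1
2       peel the m records of t-l bits            // creates B_l
3       for each node I of level l
4           partition the records in I by B_l[I]
```

Iteration $l$ turns the $l$-form into the $(l+1)$-form. By (2), a level has at most $2^t\le m^{1/12}$ nodes, and $8^{kt}\le m^{1/4}$. Lines 2 and 4 therefore take $O(m/k+m^{1/3})=O(m/k)$ time per level. By (1), the traversal on Line 3 takes $O(mt/\log m)=O(m/k)$ time. Performing the inverse operations in the reverse order recovers $K$.

By the same count, $t$ peels without the partitions take $O(mt/k)$ time. They *transpose* $m$ records of $t$ bits into $t$ bitmaps of $m$ bits. We have shown:

**Theorem 4.1.** *Under (2), $m$ symbols of $t$ bits can be replaced in place by their wavelet tree, or by their transpose, in $O(mt/k)$ time. Both operations can be inverted within the same bounds.*

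Our second algorithm, *bandWT*, handles any $L$. Each round advances from the $l$-form to the $(l+t)$-form. A node can only borrow tables that are smaller than itself, so the height of a band depends on the average node size, which is about $2^\lambda$ or more. We assume $n\ge m_0$, as otherwise the input fits in $O(1)$ words.

```
procedure bandWT(S, n, L)
1   l = 0
2   while l < L
3       λ = ⌊log n⌋ - l,   k = max(2, ⌊sqrt(λ/48)⌋),   r = L - l
4       if r ≤ k then t = r else t = k - 1
5       if t < r then unzip the records into K, X1, X2
                 else let K be the array of records
6       for each node I of level l
7           if t < r then stably sort X1[I] and X2[I] by the keys K[I]
8           replace K[I] by the rows of WT(K[I])
9       transpose K into t bitmaps of n bits
10      if t < r then zip X1 and X2
11      l = l + t
```

Line 5 puts the top $t$ bits of each record in $K$, and divides the other bits as evenly as possible between $X_1$ and $X_2$. When $t<r$ we have $r-t\ge2$. The cell widths of $X_1$ and $X_2$ are then positive and within a factor of two of each other.

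Line 7 leaves $K$ unchanged and puts the low bits in the order of $S_{l+t}$. On Line 8, row $i$ consists of the $i$'th bits of the $t$ bitmaps of $\mathrm{WT}(K[I])$. These bitmaps are exactly $B_l[I],\ldots,B_{l+t-1}[I]$. Hence Line 9 produces $B_l\cdots B_{l+t-1}$, and Line 10 completes the $(l+t)$-form.

It remains to implement Lines 7–8. Call a node of size $m$ *large* if $m\ge\max(m_0,2^{\lambda/4})$, and *small* otherwise.

A large node satisfies (2), so Line 8 is shortWT followed by an inverse transposition. Line 7 reorders from $Z=K[I]$ to its sorted version $Z'$, with $D=2^t\le m^{1/12}$. We reorder $X_1[I]$ while borrowing $X_2[I]$, and then exchange their roles. The reader for $Z$ scans $K[I]$. The reader for $Z'$ performs a sweep in three steps:

1. It applies shortWT to $K[I]$.
2. It lists the nodes of level $t$ of this small tree, delivering each label once for every position in its node.
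3. It inverts shortWT.

A sweep takes $O(m)$ time, and so does Line 7. Since $t\ge k/2$ whenever Line 7 is executed, a large node takes $O(mt/k)$ time in all.

For a small node we use the cycle leader method, since the position of an element in a stably sorted order can be computed in $O(m)$ time. This implements Line 7 directly. For Line 8, we take $d=t-1,\ldots,1$ in turn and stably sort the $(d+1)$'st highest bits of $K[I]$ by the top $d$ bits, which are still in their original order. There are at most $2^l$ nodes, so the small ones take $O(2^l\,t\,2^{3\lambda/4})=O(nt\,2^{-\lambda/4})=O(nt/k)$ time together.

We now add up the rounds. Condition (2) holds with $m=n$, so Lines 5, 9 and 10 also take $O(nt/k)$ time. Apart from the traversal on Line 6, a round thus costs $O(n/k)$ for each level that it produces. Let $\Lambda=\lfloor\log n\rfloor+1\ge L$. The round that produces level $d$ has $k=\Omega(\sqrt{\Lambda-d})$, so the total is at most a constant times
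$$\sum_{d<L}\frac{n}{\sqrt{\Lambda-d}}\;\le\;2n\big(\sqrt\Lambda-\sqrt{\Lambda-L}\big)\;\le\;\frac{2nL}{\sqrt\Lambda}.\tag{3}$$

For the traversals, note that every round except the last has $t/k\ge1/2$. The number of rounds that start at a level greater than $d$ is therefore $O\big(1+\sum_{d<d'<L}(\Lambda-d')^{-1/2}\big)=O(\sqrt{\Lambda-d})$. By (1), each of them spends $O(n/(\Lambda-d))$ time on level $d$. The traversals are thus also bounded by a constant times (3).

**Space usage.** Each procedure and each suspended reader keeps $O(1)$ words, and calls are nested to constant depth. In the longest chain, bandWT calls a reordering whose reader calls shortWT. The record operations of shortWT call another reordering, whose readers call no further tool (Section 6). A reordering itself recurses to depth three (Section 5). All borrowed memory lies inside the input array. This gives our main result:

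**Theorem 4.2.** *For $2\le\sigma\le n$, bandWT overwrites a packed sequence $S$ with $\mathrm{WT}(S)$ in $O(n\log\sigma/\sqrt{\log n})$ time, using $O(1)$ additional words.*

## 5 Reordering with Borrowed Memory

In this section we establish the reordering bound. We first show how to transfer a permutation from short borrowed strings to cells of any length.

**Tags.** Suppose that equally long cells are indexed by a set $J\subseteq[h]$, and that membership in $J$ and cell addresses can be computed in $O(1)$ time. Each $i\in J$ also has a borrowed *tag field* consisting of three parts of $\lceil\log(h+1)\rceil$ bits.

A *tracer* for a permutation $\pi$ of $J$ is a procedure $P$ that moves the contents of each tag field $i$ to field $\pi(i)$, whatever the contents are. It does not touch the cells, and leaves $J$ unchanged. It may change other borrowed memory, but it comes with a procedure $P^{-1}$ that undoes all of its changes.

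Given a tracer, we apply $\pi$ to the cells as follows.

1. Make the tags distinct. Find a value $v\le h$ that is not the first part of any tag, and keep it in a register. For $i\in J$ in increasing order, if tag $i$ equals the current tag $j$ for some $j<i$, overwrite tag $i$ with $(v,i,j)$.
2. Let $\rho(i)$ be the $s$'th smallest element of $J$, where tag $i$ is the $s$'th smallest tag. Apply $\rho$ to the cells.
3. Run $P$, and define $\rho'$ in the same way from the new tags.
4. Apply the inverse of $\rho'$ to the cells.
5. Run $P^{-1}$. Then replace every tag of the form $(v,i,j)$ by a copy of tag $j$.

In Step 1, tag $j$ does not start with $v$, so it has not been overwritten and never will be. Hence Step 5 restores the original tags. Since $P$ moves tag $i$ to field $\pi(i)$, we have $\rho'(\pi(i))=\rho(i)$. Steps 2 and 4 together therefore move the contents of cell $i$ to cell $\pi(i)$. Step 1 takes $O(h^2)$ time. Both $\rho$ and $\rho'$ can be evaluated in $O(h)$ time, so the cycle leader method applies.

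**Lemma 5.1.** *Given a tracer $P$ for $\pi$, we can apply $\pi$ to the cells with one call each to $P$ and $P^{-1}$, $O(h)$ swaps of cells, and $O(h^3)$ further time.*

Now let $b\ge2$ be a power of two, and consider reordering $N$ cells from $Z$ to $Z'$.

**Few cells.** Suppose that $N\le4b$. We borrow tag fields $g[0..N)$, a table $G$ of $D\times4b$ further tag fields, and $D$ counters $c[y]$ of $\log(4b)$ bits, which we treat as integers modulo $4b$. The tracer makes two sweeps:

- For $j=0,\ldots,N-1$, with $y=Z[j]$, swap $g[j]$ with $G[y][c[y]]$ and then increment $c[y]$.
- For $j=N-1,\ldots,0$, with $y=Z'[j]$, decrement $c[y]$ and then swap $g[j]$ with $G[y][c[y]]$.

No key occurs more than $4b$ times, so the first sweep uses distinct entries of $G$. The $i$'th $y$ of $Z$ and the $i$'th $y$ of $Z'$ use the same entry, whatever the initial value of $c[y]$. Thus the tags are reordered from $Z$ to $Z'$. The inverse procedure is obtained by exchanging $Z$ and $Z'$. Lemma 5.1 now reorders the cells with $O(1)$ sweeps, $O(N)$ swaps of cells and $O(b^3)$ further time.

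**Forming blocks.** For general $N$, let the cells be $A[0..N)$. We borrow $Db$ cells that we regard as an extension $A[-Db..0)$ of the array. We also borrow $D$ rows $R[y][0..b)$ of cells and $D$ counters $c[y]$ of $\log b$ bits. Let $\gamma_y$ be the initial value of $c[y]$.

```
procedure scatter(Z)
1   p = -Db
2   for j = 0 to N-1
3       y = Z[j],   swap A[j] with R[y][c[y]]
4       c[y] = (c[y] + 1) mod b
5       if c[y] = 0 then { swap R[y][0..b) with A[p..p+b),   p = p + b }
```

The procedure *unscatter*$(Z)$ starts from the final values of $p$ and the counters. It undoes these steps in reverse order, using a right-to-left sweep.

We classify the contents of the cells as follows. *Stream* $y$ consists of the initial contents of $R[y][0..\gamma_y)$, which we call its *padding*, followed by the contents of the cells with key $y$, in order. The contents of all other borrowed cells are *holes*. We claim that after $j$ iterations:

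- $R[y][0..c[y])$ holds the last $c[y]$ elements of the part of stream $y$ seen so far, counting the padding as seen;
- $A[-Db..p)$ holds all earlier stream elements, in blocks of $b$ consecutive elements of one stream, with the blocks of each stream in order;
- the holes occupy $A[p..j)$ and the remaining cells of the rows.

This holds initially, and Lines 3–4 extend a row while moving a hole to $A[j]$. If the row becomes full, then the number of stream elements seen, which is $j+1+\sum_y\gamma_y$, is at least $(p+Db)+b$. Since $\sum_y\gamma_y\le Db$, we get $p+b\le j+1$. So Line 5 exchanges the full row with holes only, which proves the claim.

Counting the stream elements also gives
$$j-p=Db+\sum_y c[y]-\sum_y\gamma_y<2Db.\tag{4}$$

Let $F(Z)$ be the sequence of keys for which the swap on Line 5 is executed. If $y$ occurs $N_y$ times in $Z$, it occurs $\lfloor(\gamma_y+N_y)/b\rfloor$ times in $F(Z)$. Hence $F(Z')$ is a rearrangement of $F(Z)$, and their length is at most $N/b+D$. The final counters, the final $p$ and the final set of hole positions are the same for $Z$ and $Z'$.

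When the counters have their initial values, a reader for $Z$ gives a reader for $F(Z)$. We make a left-to-right sweep that only increments the counters, followed by a right-to-left sweep that only decrements them. The wrap-arounds in the first sweep spell $F(Z)$ forwards, and those in the second spell it backwards.

We can now reorder as follows.

1. Run scatter$(Z)$, and return the counters to their initial values with a sweep.
2. Recursively reorder the blocks in $A[-Db..p)$ from $F(Z)$ to $F(Z')$, treating each block as one cell and borrowing separate memory.
3. Advance the counters to their final values with a sweep, and run unscatter$(Z')$.

After Step 2, every stream element is where scatter$(Z')$ would have put it if started on the desired output with the same padding. Step 3 therefore produces the desired output, and restores the padding and the counters.

**Restoring the holes.** The holes are now back in their initial set of positions, but they are permuted. Let $\eta_Z$ be the map from initial to final hole positions induced by scatter$(Z)$. The holes have been moved by $\eta_{Z'}^{-1}\eta_Z$, so we must apply $\pi=\eta_Z^{-1}\eta_{Z'}$.

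We use Lemma 5.1 with $h=2Db$, letting $J$ be the set of initial hole positions. Membership in $J$ can be read from the counters. For the tracer, we borrow a tag field for every cell of $R$, and a circular array of $2Db$ tag fields in which index $j\bmod 2Db$ stands for $A[j]$.

Consider running scatter$(Z)$ on these fields instead of on the cells. In iteration $j$, all holes in $A$ and all positions of $A$ that are swapped lie in $A[p..j]$. By (4), these positions are distinct modulo $2Db$. By induction on the swaps, the tag of each hole therefore follows that hole, and the tags of the holes move according to $\eta_Z$. It follows that scatter$(Z')$ and then unscatter$(Z)$, run on the tag fields, form a tracer for $\pi$. This tracer restores the counters, and exchanging $Z$ and $Z'$ gives its inverse.

Apart from the recursive call, the whole procedure uses $O(1)$ sweeps, $O(N+Db)$ swaps of cells and $O(N+(Db)^3)$ further time.

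**Choosing the parameters.** Let there be $m$ cells of $q$ bits, with $2\le D\le m^{1/12}$. Take $b$ to be the smallest power of two that is at least $m^{1/4}$, so that $Db\le2m^{1/3}$ and $Db^3\le8m^{5/6}$.

At recursion depth $i$ there are $N_i\le m/b^i+2D$ cells. Since $N_3\le3b$, we form blocks at depths 0, 1 and 2, and use the method for few cells at depth 3. A cell at depth $i$ consists of $b^i$ fields of $q$ bits, each addressable in $O(1)$ time, so a swap takes $O(b^i)$ time. All swaps together take $O(m+Db^3)=O(m)$ time, and the cubic terms are $O((Db)^3)=O(m)$. A sweep at one depth makes two sweeps at the previous depth, so every sweep takes $O(T+m)$ time. The borrowed cells occupy $O(Db^3q)$ bits, and the tags and counters occupy $O(Db\log m)$ bits. We conclude:

**Theorem 5.2.** *Let $2\le D\le m^{1/12}$, and suppose that $Z\in[D]^m$ and a rearrangement $Z'$ have readers taking time $T$ per sweep. Then $m$ cells of $q=O(w)$ bits can be reordered from $Z$ to $Z'$ in place in $O(T+m)$ time, borrowing $O(m^{5/6}q)$ bits. The cells, the borrowed bits and the memory accessed by the readers are assumed to be disjoint.*

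## 6 In-Place Operations on Packed Records

Let $X$ consist of $s$ *pieces* of $q=O(w)$ bits each. We show how to move bits between pieces and then within pieces. Neither procedure modifies memory outside $X$.

**Moving bits between pieces.** Suppose that piece $i$ is $U_iV_i$, and that $|U_i|$ can be computed in $O(1)$ time without accessing $X$. We want to produce $U_1\cdots U_sV_1\cdots V_s$. If $s\le2m_0+2$, we do this in registers. Otherwise we treat each half of the pieces in turn while borrowing the other half, and combine the two results with a rotation.

Within a half, we keep two queues $Q_0$ and $Q_1$ in registers. For each piece, we append $U_i$ to $Q_0$ and $V_i$ to $Q_1$. Then, for $e=0,1$, if $Q_e$ has at least $q$ bits, we remove its first $q$ bits and write them as the next output cell, which has *type* $e$. Output cells overwrite only pieces that have already been read. At the end, the queues hold either $0$ or $q$ bits in total, and in the latter case we write $Q_0Q_1$ in the last cell.

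After $i$ pieces, the queue lengths are $u\bmod q$ and $(-u)\bmod q$, where $u=|U_1|+\cdots+|U_i|$. So the sequence of types, and also its sorted version, has a reader that takes $O(s)$ time and only computes with these lengths. We stably sort the output cells by type using Theorem 5.2 with $D=2$. One rotation then moves the leftover $Q_0$ to the end of the type-0 cells. Since all lengths can be computed without accessing $X$, each of these steps can be run backwards.

**Lemma 6.1.** *If each $|U_i|$ can be computed in $O(1)$ time without accessing $X$, then $U_1V_1\cdots U_sV_s$ can be turned into $U_1\cdots U_sV_1\cdots V_s$, and back, in place in $O(s+1)$ time.*

**Moving bits within pieces.** Suppose that piece $x_i$ has a *control* $c_i$ of at most $q$ bits, which is stored outside $X$ and can be read in $O(1)$ time. Each control $c$ determines a permutation $\varphi_c$ of the $q$ bit positions, which can be evaluated in place in $q^{O(1)}$ time. We want to apply $\varphi_{c_i}$ to every $x_i$.

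If $s<3\cdot4^q$, we do this bit by bit in $4^qq^{O(1)}=O(8^q)$ time. Otherwise we divide the pieces into three equal groups, handling at most two leftover pieces bit by bit. To process one group, we borrow a partner $z_i$ for each $x_i$ from a second group, and a table $H$ of $4^q$ entries of $q$ bits from the third.

Let $f(c,x)$ be any $q$-bit function computable in place in $q^{O(1)}$ time. We can perform $z_i\leftarrow z_i\oplus f(c_i,x_i)$ for all $i$ in $O(s+8^q)$ time:

1. XOR $H[c_i,x_i]$ into every $z_i$.
2. XOR $f(c,x)$ into every entry $H[c,x]$.
3. Repeat Steps 1 and 2.

The original entries cancel in $z_i$, and the table is restored. The same can be done with the roles of $x_i$ and $z_i$ exchanged. Three such updates perform the usual XOR swap, so we can exchange bits of $x_i$ with bits of $z_i$ along any matching computable in this way from $c_i$.

Now consider a set of disjoint transpositions $(a,a')$ of bit positions, with $a<a'$. For all of them at once, we exchange $x_i[a]$ with $z_i[a]$, then $x_i[a']$ with $z_i[a]$, and then $x_i[a]$ with $z_i[a]$. This applies the transpositions to $x_i$ and restores $z_i$.

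Every permutation is a product of two such sets. On a cycle $a_0,a_1,\ldots$ that starts at its smallest element, we first apply $a_j\mapsto a_{-j}$ and then $a_j\mapsto a_{1-j}$, with indices taken modulo the cycle length. Both maps can be evaluated in place in $q^{O(1)}$ time. Applying them in the opposite order gives the inverse.

**Lemma 6.2.** *The permutations $\varphi_{c_i}$, or their inverses, can be applied to all pieces in place in $O(s+8^q)$ time.*

Unzip is Lemma 6.1 with one record per piece. For peel and partition, a piece consists of $k$ records, so $q=kr$. We first perform the operation within each piece by Lemma 6.2, and then apply Lemma 6.1. For peel there is no control, and $|U_i|=k$. For partition the control is $k$ bits of the bitmap, and $|U_i|$ is $r$ times its number of zeros, which we count in $O(1)$ time as in Section 2. The fewer than $k$ leftover records are processed bit by bit and joined to the rest with one rotation.

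**Lemma 6.3.** *On $m$ records of $r=O(w)$ bits, unzip and zip take $O(m+1)$ time in place. If $k^2+kr=O(w)$, then peel, partition and their inverses take $O(m/k+8^{kr})$ time in place.*

## 7 In-Place Traversal

A traversal must find node boundaries with no rank/select directories and no stack of intervals. We first show how to scan a bitmap quickly.

**Counting.** To count the 1's in a string of $m$ bits, where $m$ exceeds a suitable constant, we count each half while borrowing a table $H$ from the other half. Let $q=\lfloor(\log m)/2\rfloor$ and $g=\lceil\log(m+1)\rceil$. The table has $2^q$ entries of $g$ bits, and all arithmetic on them is modulo $2^g$.

We cut the half into pieces $x_j$ of $q$ bits, counting leftover bits directly, and compute $\sum_jH[x_j]$. We then add the number of 1's of $x$ to every entry $H[x]$, compute the sum again, and restore the table. The difference of the two sums is the desired count. This takes $O(m/q+q\sqrt m)=O(m/\log m)$ time.

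To find the $j$'th zero after a given position, we count in consecutive blocks of lengths $1,2,4,\ldots$, clipped at the end of the bitmap, until we reach the block containing it. We then halve that block repeatedly. If the answer is at distance $m$, the time is $O\big(\sum_{i\le\log(2m)}2^i/(i+1)\big)=O(m/\log(2m))$. Ones and the other direction are symmetric.

**Lemma 7.1.** *In $O(m/\log(2m))$ time, and in place, we can count the 1's among $m$ consecutive bits, or find the $j$'th 0 or 1 from a given position if it lies at distance $m$. The bitmap is restored afterwards.*

**Returning to the parent.** We perform a depth-first search that stores only the current level, the current interval and a stack of bits. At a node $[a,e)$ of level $d$, we count its number $z$ of zeros in $B_d$, which gives its children. A child shares one endpoint with its parent. The other endpoint is not determined by the size of the child, because the parent's bitmap may begin or end with an arbitrarily long run of the opposite bit. We mark that endpoint in the bitmap itself.

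To enter the left child, we push the direction and the bit $\beta=B_d[e-1]$, and set $B_d[e-1]=0$. On returning we know the child $[a,a+z)$. Position $e-1$ now holds the $(z+\beta)$'th zero counted from $a$. We find it by Lemma 7.1 and restore the bit.

To enter the right child, we push the direction and $\beta=B_d[a]$, and set $B_d[a]=1$. If the child has size $z'$, then position $a$ holds the $(z'+1-\beta)$'th one counted leftwards from $e-1$, and we recover it in the same way.

The stack has two bits per level, so it fits in $O(1)$ words. Its direction bits form the label of the current node.

A node of size $m_v$ costs $O(m_v/\log(2m_v))$ time. Consider level $d\le\log m$ of a tree on $m$ symbols, and let $\mu=m/2^d$. The nodes of size at least $\sqrt\mu$ cost $O(m/\log(2\mu))$ together. The other nodes have total size at most $2^d\sqrt\mu=m/\sqrt\mu=O(m/\log(2\mu))$. Summing over the levels gives the following:

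**Lemma 7.2.** *Given the first $l\le\log m$ bitmaps of a wavelet tree on $m$ symbols, we can visit the nodes of levels $0,\ldots,l$ in depth-first order, left to right or right to left, in place and in time (1). The bitmaps are restored at the end.*

## 8 Extensions

*Decoding* recovers $S$ from $\mathrm{WT}(S)$. Every operation in a round of bandWT has an inverse with the same cost. The traversal on Line 6 depends only on bitmaps that the round leaves unchanged, and the boundaries of the rounds can be recomputed from $n$ and $L$. We can therefore undo the rounds from last to first within the bounds of Theorem 4.2.

The *wavelet matrix* [7] obtains the order for level $l+1$ by stably partitioning the entire sequence of level $l$ by the $(l+1)$'st highest bit. Advancing $t$ levels is thus a stable sort by the next $t$ bits read in reverse. We run bandWT with $k=\lfloor\sqrt{(\log n)/12}\rfloor$ in every round, treating the whole array as a single large node. We reverse the bits of each key before and after Line 7, using Lemma 6.2 on pieces of $k$ keys. We replace Lines 8–9 by $t$ peels of $K$, each followed by one partition of all its remaining records. A round takes $O(nt/k)$ time, so the total is $O(n\log\sigma/\sqrt{\log n})$. Again every step can be inverted.

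An *inversion* of $S$ is a pair $i<j$ with $S[i]>S[j]$. We count inversions in the restore model [5], where the input may be modified but must be intact at the end. Each inversion corresponds to exactly one pair of a 1 followed later by a 0 within a node, namely the node at which the two symbols separate. If a node has zeros at offsets $p_0<p_1<\cdots$, counted from 0, it contains $\sum_i(p_i-i)$ such pairs.

For a node of size $m_v$ cut into pieces $x_0,x_1,\ldots$ of $q$ bits, we have
$$\sum_ip_i=\sum_j\big(jq\cdot\mathrm{zeros}(x_j)+\mathrm{offsets}(x_j)\big),$$
where $\mathrm{offsets}(x)$ is the sum of the positions of the zeros in $x$. Both terms are weighted sums of table entries. The counting method of Section 7, with entries twice as wide, computes them in $O(m_v/\log(2m_v))$ time. We build the tree, evaluate each node on first arrival in one traversal, and decode. Level $d$ contributes $O(n/(\log n-d+1))$ time, which is within (3).

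**Theorem 8.1.** *For $2\le\sigma\le n$, each of the following takes $O(n\log\sigma/\sqrt{\log n})$ time with $O(1)$ additional words: overwriting $\mathrm{WT}(S)$ with $S$; overwriting $S$ with the bitmaps of its wavelet matrix, or the reverse; and counting the inversions of a writable packed sequence $S$, which is restored afterwards.*

The algorithms of Shun [20] have polylogarithmic depth, whereas our scatter procedure and traversal are sequential. We leave open whether the bound of Theorem 4.2 can be achieved as the work of a polylogarithmic-depth algorithm with $O(1)$ words per processor.
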